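# Cross-Validation Without Stability: The Tree Order Is Optimal for SGD, and the Standard Order Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for leave-one-out cross-validation usually require a stable learning algorithm, and stochastic gradient descent (SGD) on nonsmooth losses is not stable. We show that the accuracy of cross-validation (CV) for such an algorithm is decided by the order in which the folds read their training data. If every fold reads the data in the same order, $k$-fold CV of one-pass SGD on $n$ points can have mean squared error of order $k/n$, even for linear support vector regression. Leave-one-out CV is then wrong by a constant. The order used by TreeCV, a procedure introduced to save computation, reduces the error to $O(1/n)$ for the averaged iterate and to $O(\log k/n)$ for the last iterate. No order does better, whatever its cost. The upper bounds follow from a variance inequality that holds for every learning algorithm, and they extend to non-convex training. Finally, once SGD makes a constant fraction of a second pass, the worst-case error returns to $k/n$ under every order.

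## 1 Introduction

In $k$-fold cross-validation ($k$-CV), each of $k$ chunks of the data is used to test a model trained on the remaining chunks. Leave-one-out CV (LOOCV) is the case $k=n$. For an online algorithm this description is incomplete, because each training set must also be put in some order. The standard choice is to order the data once and let each fold skip its own chunk.

Joulani, György and Szepesvári [2015] chose the orders differently, so that folds can share work. Their procedure, TreeCV, needs $O(n\log k)$ updates instead of $\Theta(nk)$. They analyzed it as an approximation to standard CV, and showed for SGD that the two estimates have nearly the same *expectation*. This leaves open whether either estimate is close to the risk on the dataset at hand. Their experiments add a puzzle: for PEGASOS, the variance fell with $k$ under TreeCV and under independent reshuffling, but not under the standard order. They also left multi-pass training open.

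We determine the worst-case accuracy of all these procedures for SGD on bounded convex Lipschitz problems. Table 1 gives the results.

| Training order | Averaged iterate | Last iterate | Updates |
|---|---|---|---|
| Standard | $\Theta(k/n)$ | $\Theta(k/n)$ | $\Theta(nk)$ |
| Reshuffled in each fold | $\Theta(1/n)$ | $\Theta(\log k/n)$ | $\Theta(nk)$ |
| TreeCV | $\Theta(1/n)$ | $\Theta(\log k/n)$ | $O(n\log k)$ |
| Best order, one pass | $\Theta(1/n)$ | $\Theta(\log k/n)$ | |
| Best order, two passes | $\Theta(k/n)$ | $\Theta(k/n)$ | |

*Table 1: Worst-case mean squared error of $k$-CV for SGD with step size of order $n^{-1/2}$. A single fold already achieves $O(k/n)$.*

Thus TreeCV is statistically optimal, while the estimate it was meant to approximate can be useless. SGD can amplify a change in an early data point, but it has little time to react to a late one. The tree order places the points on which neighboring folds differ at the end of training.

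Section 2 defines the setting. Section 3 proves the variance inequality and its consequences, and Section 4 proves the lower bounds.

### 1.1 Related Work

The classical analyses of LOOCV assume that a single training point has little effect on the model [Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002]. So do later variance bounds and limit theorems for $k$-CV [Kumar et al., 2013; Bayle et al., 2020]. SGD is stable in this sense on smooth convex losses [Hardt et al., 2016]. Without smoothness, one point can move its output by a constant at the usual step size [Bassily et al., 2020], and the resulting bounds for LOOCV are vacuous.

CV is known to fail for specially designed learning rules, such as rules that compute a parity of the labels [Kearns and Ron, 1999; Blum et al., 1999]. Closest to our lower bounds is the work of Nachum et al. [2025; 2026]. They design rules with mean squared error $\Omega(k/n)$, and they prove a lower bound of $\Omega(\sqrt k/n)$ for empirical risk minimizers. We obtain the extreme rate $k/n$ for a textbook algorithm and loss, choosing only the distribution. Aghbalou et al. [2022] study a different failure of CV for SGD, namely its bias when $k$ is fixed.

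Among methods that need no stability, progressive validation [Blum et al., 1999] estimates the average risk of the iterates of one run, rather than the risk of final models. Bagging makes an algorithm stable by changing it [Soloff et al., 2024].

We borrow three techniques. Theorem 2 uses the orthogonal decomposition of Hoeffding [1948]. The dyadic telescoping in Theorem 4 is modeled on Bousquet et al. [2020], and a similar telescoping along one training sequence appears in Wu et al. [2024]. Driving SGD through fresh coordinates with a nonsmooth loss is an idea of Bassily et al. [2020]. Koren et al. [2022] used a related construction to separate the training error of SGD from its risk.

## 2 Problem Definition

Let $z_1,\dots,z_n$ be independent with law $P$, where $n=kb$ and $k\ge2$. The chunks $Z_1,\dots,Z_k$ are consecutive blocks of $b$ indices, and $N=n-b\ge n/2$. A learning algorithm $\mathcal L$ is any measurable map from sequences of data points to models. If it needs random bits, we attach them to the data points. A model $f$ is assessed by a square-integrable performance measure $\ell(f,z)$, and its risk is $R(f)=\mathbb E_{z\sim P}\,\ell(f,z)$.

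A *schedule* gives each fold $i$ an ordering $\pi_i$ of the $N$ indices outside $Z_i$. It may be random, but it is independent of the data. Let $f_i$ be the model trained in the order $\pi_i$. The CV estimate and its error are

$$
\hat R=\frac1n\sum_{i=1}^k\sum_{s\in Z_i}\ell(f_i,z_s),\qquad 
\mathcal E=\hat R-\frac1k\sum_{i=1}^kR(f_i).
$$

The target is the average risk of the fold models, as in Blum et al. [1999] and Bayle et al. [2020]. We point out below where it can be replaced by the risk of the model trained on all the data. If $\ell$ is bounded, Jensen's inequality gives $\mathbb E\mathcal E^2=O(1/b)=O(k/n)$ however the fold models are trained.

We consider three schedules.

- **Standard.** Every $\pi_i$ is increasing. Shuffling the whole dataset once beforehand changes nothing.
- **Reshuffled.** The $\pi_i$ are independent and uniformly random.
- **TreeCV.** Each node $v$ of a binary tree has a held-out set $H_v$ and a training sequence that lists the other indices. The root holds out everything. A node that holds out $j\ge2$ chunks splits them between two children, in groups of $\lceil j/2\rceil$ and $\lfloor j/2\rfloor$. A child extends its parent's sequence by its sibling's held-out indices, in a fixed or random order. The leaves are the folds.

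In the tree, every child $v$ of a node $v'$ satisfies

$$
\tfrac13|H_{v'}|\le |H_v|\le\tfrac23|H_{v'}|. \tag{1}
$$

A *bounded convex problem* consists of a closed convex set $\mathcal W\ni0$ in a Euclidean space, a training loss $\varphi(w,z)$ that is convex in $w$, and a performance measure $\ell(w,z)$. The diameter of $\mathcal W$, the supremum of $|\ell|$ on $\mathcal W$, and the Lipschitz constants of $\varphi$ and $\ell$ in $w$ are all at most $4$. (This value is chosen for convenience.) SGD starts from $w_0=0$ and sets

$$
w_t=\Pi_{\mathcal W}(w_{t-1}-\eta g_t),
$$

where $g_t$ is a subgradient of $\varphi$ at $w_{t-1}$ for the $t$th training point. After $T$ steps it outputs either the last iterate $w_T$ or the average of $w_0,\dots,w_{T-1}$. Constants in $O(\cdot)$ are universal unless stated otherwise.

## 3 Staggered Cross-Validation

We first identify the property of a schedule that controls its variance. Let $i(s)$ be the chunk that contains index $s$. For a set $U$ of at least two indices, let $I(U)$ consist of those $s\in U$ that are the only member of $U$ in their chunk. If $s\in I(U)$, then all of $U\setminus\{s\}$ occurs in $\pi_{i(s)}$, and we define the *lag*

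$$
\lambda_s(U)=n+1-\big(\text{last position of a member of }U\setminus\{s\}\text{ in }\pi_{i(s)}\big).
$$

Up to an additive $b+1$, this is the time the fold has left to react once it has seen $U\setminus\{s\}$.

**Definition 1.** A schedule is *$\kappa$-staggered* if, for every $U$ with $|U|\ge2$ and every $s\in I(U)$,

$$
\mathbb E\Big[\sum_{s'\in I(U)}\lambda_{s'}(U)\ \Big|\ \pi_{i(s)}\Big]\le\kappa n .
$$

The standard schedule requires $\kappa=\Omega(k)$, as one sees by taking one index from each of the first $\lfloor k/2\rfloor$ chunks.

**Lemma 1.** *The TreeCV and reshuffled schedules are $3$-staggered.*

*Proof.* For TreeCV and $s\in I(U)$, let $v(s)$ be the highest node with $H_{v(s)}\cap U=\{s\}$. It is not the root. Its parent $v'$ holds out another member of $U$, which therefore appears in $\pi_{i(s)}$ after position $n-|H_{v'}|$. Hence $\lambda_s(U)\le|H_{v'}|\le3|H_{v(s)}|$. For distinct $s$, no node $v(s)$ is an ancestor of another, so the sets $H_{v(s)}$ are disjoint. The lags thus sum to at most $3n$.

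For reshuffling, let $r=|U|-1$. The maximum of a uniform $r$-subset of $\{1,\dots,N\}$ has mean $r(N+1)/(r+1)$, so each lag has mean $b+(N+1)/(r+1)$. We have $\lambda_s(U)\le n$. There are at most $\min\{r,k-1\}$ other lags, and they are independent of $\pi_{i(s)}$. The conditional expectation is therefore at most $n+(k-1)b+(N+1)\le3n$. ∎

### 3.1 Accuracy for Arbitrary Algorithms

Consider a single run of $\mathcal L$ and an independent test point $z$. Define

$$
M_t=\mathbb E\big[\ell(\mathcal L(z_1,\dots,z_N),z)\mid z_1,\dots,z_t,z\big],
$$

and let $\Delta_0^2=\operatorname{Var}M_0$ and $\Delta_t^2=\mathbb E(M_t-M_{t-1})^2$. The variance of the test loss is $\sum_{t=0}^N\Delta_t^2$, and $\Delta_t^2$ is the part of it that is decided at step $t$.

**Theorem 2.** *For every learning algorithm, every distribution and every $\kappa$-staggered schedule,*

$$
\mathbb E\mathcal E^2\le\frac{\Delta_0^2}{n}+\kappa\sum_{t=1}^N\frac{\Delta_t^2}{n+1-t}.
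$$

The bound for a single fold divides every $\Delta_t^2$ by $b$. Here each is divided by the number of points not yet read. In particular, a model may depend arbitrarily on the first half of its training sequence, at a cost of only $O(\kappa/n)$ for a bounded loss.

*Proof.* The Hoeffding decomposition gives

$$
\ell(\mathcal L(z_1,\dots,z_N),z)-R(\mathcal L(z_1,\dots,z_N))=\sum_{T\subseteq\{1,\dots,N\}}g_T(z_T;z),
$$

where $g_T$ has mean zero in each of its arguments, including $z$. With $\|\cdot\|$ the $L^2$ norm,

$$
\|g_\emptyset\|^2=\Delta_0^2,\qquad \sum_{T:\ \max T=t}\|g_T\|^2\le\Delta_t^2. \tag{2}
$$

Substituting into the definition of $\mathcal E$,

$$
\mathcal E=\frac1n\sum_{s=1}^n\sum_Tg_T\big(z_{\pi_{i(s)}(T)};z_s\big).
$$

Let $\mathcal E_U$ collect the terms with $\pi_{i(s)}(T)\cup\{s\}=U$. Given the schedule, the $\mathcal E_U$ are orthogonal. The singletons contribute $\Delta_0^2/n$ in total.

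If $|U|\ge2$, then $\mathcal E_U$ has exactly one term for each $s\in I(U)$. Call its index set $T(s,U)$, so that $\lambda_s(U)=n+1-\max T(s,U)$. By the triangle and Cauchy–Schwarz inequalities,

$$
\mathbb E[\mathcal E_U^2\mid\pi_1,\dots,\pi_k]\le\frac1{n^2}\sum_{s\in I(U)}\frac{\|g_{T(s,U)}\|^2}{\lambda_s(U)}\sum_{s'\in I(U)}\lambda_{s'}(U).
$$

The fraction depends on the schedule only through $\pi_{i(s)}$. Definition 1 therefore gives

$$
\mathbb E\mathcal E_U^2\le\frac\kappa n\,\mathbb E\sum_{s\in I(U)}\frac{\|g_{T(s,U)}\|^2}{n+1-\max T(s,U)} .
$$

For fixed $s$ and a fixed schedule, $U\mapsto T(s,U)$ is a bijection from the sets with $s\in I(U)$ onto the nonempty subsets of $\{1,\dots,N\}$. Summing over $U$ gives $\kappa\sum_{T\ne\emptyset}\|g_T\|^2/(n+1-\max T)$, and (2) finishes the proof. ∎

### 3.2 Accuracy for Online Algorithms

Let $V(m)$ be the sum of $\Delta_t^2$ over $t>\max\{N-m,0\}$. This is the least mean squared error with which the test loss can be predicted from $z$ and all but the last $m$ training points. Let $\mathcal D=\{b,2b,4b,\dots\}\cap[b,2N)$. Assign each $t\ge1$ to the least $m\in\mathcal D$ with $m\ge N+1-t$. Then $n+1-t\ge m/2$, so for $\kappa=3$ Theorem 2 gives

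$$
\mathbb E\mathcal E^2\le\frac{\Delta_0^2}n+6\sum_{m\in\mathcal D}\frac{V(m)}m . \tag{3}
$$

**Theorem 3.** *Let $|\ell|\le4$, and use the TreeCV or the reshuffled schedule.*

1. *If each of the last $\lceil N/2\rceil$ updates of an online algorithm changes $\ell(\cdot,z)$ by at most $\rho$ for every $z$, then $\mathbb E\mathcal E^2=O(\rho+1/n)$.*
2. *If an online algorithm outputs the average of its iterates, these lie in a convex set of diameter at most $4$, and $\ell$ is $4$-Lipschitz, then $\mathbb E\mathcal E^2=O(1/n)$.*
3. *For the last iterate of one-pass SGD on a bounded convex problem, with any $\eta>0$, we have $\mathbb E\mathcal E^2=O(1/n+\eta^2\log k)$.*

Parts 1 and 2 need neither convexity nor smoothness. For example, part 1 gives $O(\eta+1/n)$ for one-pass SGD with bounded gradients on an arbitrary non-convex loss, whenever $\ell$ is bounded and Lipschitz.

*Proof.* Values $m>N/2$ contribute $O(1/n)$ to (3), because $V(m)\le16$. So let $m\le N/2$.

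In part 1, $V(m)\le\min\{16,\rho^2m^2\}$. Splitting the sum at $m=1/\rho$ leaves two geometric series, each of size $O(\rho)$.

In part 2, changing the last $m$ points changes at most $m$ iterates, and so changes the loss by at most $16m/N$. Thus $V(m)/m=O(m/N^2)$, which sums to $O(1/n)$.

For part 3, let $F(w)=\mathbb E\varphi(w,z)$ and $F_t=\mathbb EF(w_t)-\min_{\mathcal W}F\ge0$. If $u\in\mathcal W$ is determined by the first $t$ points, expanding the squared distance at each step and using convexity gives

$$
\mathbb E\|w_N-u\|^2\le\mathbb E\|w_t-u\|^2+2\eta\sum_{s=t}^{N-1}\mathbb E[F(u)-F(w_s)]+16\eta^2(N-t). \tag{4}
$$

Let $A(m)$ be the average of $F_{N-m},\dots,F_{N-1}$. Taking $t=0$ and $u$ a minimizer of $F$ gives $A(N)\le8/(\eta N)+8\eta$.

Now choose $t\in\{N-2m,\dots,N-m-1\}$ to minimize $F_t$. Then $F_t\le2A(2m)-A(m)$, and

$$
\sum_{s=t}^{N-1}(F_t-F_s)\le m\big(F_t-A(m)\big)\le2m\big(A(2m)-A(m)\big).
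$$

Predict the test loss by $\ell(w_t,z)$ and apply (4) with $u=w_t$. This yields

$$
\frac{V(m)}m\le\frac{16\,\mathbb E\|w_N-w_t\|^2}m\le64\eta\big(A(2m)-A(m)\big)+512\eta^2 .
$$

There are at most $\log_2k$ such values of $m$, and the differences telescope to at most $A(m^*)$ for some $m^*\in(N/2,N]$. Since $A(m^*)\le2A(N)$, the sum is $O(1/n+\eta^2\log k)$. ∎

For averaged SGD on a bounded convex problem with $\ell=\varphi$ and $\eta=n^{-1/2}$, we can also take the full-data model $f$ as the target. Indeed, by the usual online-to-batch argument, the excess risk after $T$ steps is at most $1/T$ times the sum of the regret, which is $O(1/\eta+\eta T)$, and a martingale with $T$ bounded increments. Its $L^2$ norm is thus $O(n^{-1/2})$ for $T\in\{N,n\}$. Part 2 then gives $\mathbb E(\hat R-R(f))^2=O(1/n)$.

Grid search calls for a tail bound. The next theorem applies in the setting of part 2 with $C=32$.

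**Theorem 4.** *Suppose that $|\ell|\le C/2$ and that, for every $m$, changing the last $m$ training points changes the loss at any test point by at most $Cm/n$. Then TreeCV satisfies*

$$
\mathbb P(|\mathcal E|\ge x)\le2\exp\!\big(-nx^2/(1080\,C^2)\big)\qquad\text{for all }x>0 .
$$

*Proof.* Fix the schedule. For a node $v$, let $g_v(z)$ be the expected loss at $z$ when the training sequence of $v$ is completed to length $N$ with fresh data, centered to have $P$-mean zero. Put $\delta_v=g_v-g_{v'}$, where $v'$ is the parent of $v$, and put $\delta_v=g_v$ at the root. By the hypothesis and (1), $|\delta_v|\le6C|H_v|/n$.

Telescoping along each branch gives $\mathcal E=\frac1n\sum_v\sum_{s\in H_v}\delta_v(z_s)$. Since $v$ lies above $k|H_v|/n$ leaves,

$$
\mathcal E=\frac1k\sum_{i=1}^kY_i,\qquad Y_i=\sum_{v\text{ on the path to leaf }i}\ \frac1{|H_v|}\sum_{s\in H_v}\delta_v(z_s).
$$

Fix $i$, and reveal the data in the order $\pi_i$ followed by $Z_i$. Suppose that $D_s$ nodes on the path hold out $s$. Their functions $\delta_v$ are known before $z_s$ is revealed. The terms of $Y_i$ evaluated at $z_s$ therefore sum to a martingale difference bounded by $6CD_s/n$.

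By (1), at most $(2/3)^jn$ indices have $D_s>j$. Hence $\sum_sD_s^2\le n\sum_{j\ge0}(2j+1)(2/3)^j=15n$. Hoeffding's lemma gives $\mathbb Ee^{\gamma Y_i}\le e^{270C^2\gamma^2/n}$ for all real $\gamma$. By convexity the same bound holds for $\mathcal E$, and Chernoff's bound completes the proof. ∎

## 4 Lower Bounds

A loss that is a random sign, independent of the model, gives $\mathbb E\mathcal E^2=1/n$. This proves the $\Omega(1/n)$ entries of Table 1, and all its lower bounds when $k$ is bounded.

In the remaining constructions each point carries a value $\sigma(z)\in\{-1,0,1\}$ with a symmetric law. We write $S_i$ for the sum of these values over $Z_i$. The losses have the form

$$
\ell(w,z)=\ell_0(z)-\sigma(z)\Lambda(w)+\ell_1(w,z), \tag{5}
$$

where $|\ell_0|,|\Lambda|\le1$, and $\mathbb E\,\ell_1(w,z)^2=O(1/n)$ uniformly over all possible outputs $w$. The first and last terms each contribute $O(n^{-1/2})$ to $\mathcal E$ in $L^2$. Thus

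$$
\|\mathcal E-\mathcal E_\Lambda\|_{L^2}=O(n^{-1/2}),\qquad\text{where }\ \mathcal E_\Lambda=-\frac1n\sum_{i=1}^kS_i\Lambda(f_i). \tag{6}
$$

We bound $\mathcal E_\Lambda$ from below by correlating it with a cosine.

**Lemma 5.** *Let $S$ be a sum of $b$ independent variables, each equal to $\pm1$ with probability $p/2$ apiece and to $0$ otherwise. Let $(X,X')$ be independent of $S$, with $X$ bounded, and let $0<\theta\le b^{-1/2}$. Then*

$$
-\mathbb E\big[SX\cos(\theta(S+X'))\big]=b\,\beta\;\mathbb E[X\sin\theta X'],
$$

*where $\beta=p\sin\theta\,(1-p+p\cos\theta)^{b-1}\ge p\theta/4$.*

*Proof.* Expand the cosine. By symmetry, $\mathbb E[S\cos\theta S]=0$. Differentiating $\mathbb E\cos\theta S=(1-p+p\cos\theta)^b$ gives $\mathbb E[S\sin\theta S]=b\beta$. Finally, $\sin\theta\ge\theta/2$ and $(1-\theta^2/2)^{b-1}\ge1/2$. ∎

### 4.1 The Standard Order

Consider linear support vector regression on the unit ball, with

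$$
\varphi(w,(x,y))=\ell(w,(x,y))=\max\{0,\ |y-\langle w,x\rangle|-1\}.
$$

At a kink we use the zero subgradient.

**Theorem 6.** *There are constants $c>0$ and $k_0$ with the following property. For all $k\ge k_0$ and $b\ge1$, there is a distribution in dimension at most $n$, with $\|x\|\le\sqrt2$ and $y\in[0,2]$, for which one-pass SGD with $\eta=n^{-1/2}$ and the standard schedule has*

$$
\mathbb E\mathcal E^2\ge c\,k/n .
$$

*This holds for both the averaged and the last iterate. Moreover, all models in the unit ball have the same risk up to $O(n^{-1/2})$.*

By the last statement, the bound also holds when the target is the risk of the full-data model, or its expectation. For $k=n$, the standard estimate is wrong by a constant with constant probability. On the same data, TreeCV has error $O(n^{-1/2})$ for the averaged iterate. So the two estimates have equal expectations and yet differ by a constant.

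In the construction, SGD counts signs modulo $M\approx\sqrt b$. A rare data point reads the counter, and two layers of hinges amplify the resulting bit to a displacement of constant size.

*Proof.* We choose small constants $\mu\le1/4$ and $p\le1/20$, in that order, and then a large $k_0$. Put

$$
m=\lfloor\mu n\rfloor,\qquad q=\frac{1-p}4\ge\frac15,\qquad M=8\lceil\sqrt b\,\rceil,\qquad \theta=\frac{2\pi}M\in\Big[\frac1{3\sqrt b},\frac1{\sqrt b}\Big].
$$

**The distribution.** Take orthonormal vectors $e,h,u_1,\dots,u_m,v_1,\dots,v_m$, and set

$$
a=\eta e,\qquad x_0=\frac aM+\frac1{2\sqrt m}\sum_jv_j,\qquad \omega=w/\eta .
$$

A *signal* is a point $(\sigma x_0,2)$ with $\sigma=\pm1$. Its loss is $1-\sigma\langle w,x_0\rangle$, and before projection it adds $\sigma x_0$ to $\omega$.

All other points have $\sigma=0$ and are *gates*. A gate with feature $x$ and threshold $\vartheta<0$ has label $1+\eta\vartheta$. For the gates below, the loss on the unit ball is $\max\{0,\eta\vartheta-\langle w,x\rangle\}$. The gate *fires*, adding $x$ to $\omega$, exactly when $\langle\omega,x\rangle<\vartheta$.

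| Gate | Feature $x$ | Threshold $\vartheta$ |
|---|---|---|
| two wrap gates | $\pm a$ | $-\eta^2(M+1)/(2M)$ |
| trigger | $h-a$ | $-\eta^2/(2M)$ |
| first layer, $j\le m$ | $u_j-h/(2m)$ | $-1/(8m)$ |
| second layer, $j\le m$ | $v_j-\frac1{4m}\sum_lu_l$ | $-1/16$ |

A point is the trigger with probability $1/n$. Otherwise it is drawn from the law $P_0$, which gives mass $p/2$ to each signal, $q$ to each wrap gate, and $q/m$ to each layer gate.

The loss has the form (5), with $\ell_0$ the indicator of a signal, $\Lambda(w)=\langle w,x_0\rangle$, and $\ell_1$ the loss on gates. A gate has loss at most $|\langle w,x\rangle|$. For $\|w\|\le1$, the contributions to $\mathbb E\ell_1^2$ are therefore at most $\eta^2$ from the wrap gates, $2/n$ from the trigger, and $O(1/m)$ from the layers. This proves (6) and the statement about risks.

**One fold.** Fix an integer $\tau\in[n/8,n/4]$, and condition on the event $\Omega_\tau$ that $z_\tau$ is the only trigger. The other points are then independent with law $P_0$. Consider a fold $i$ whose chunk lies entirely before $\tau$. Let $\Sigma_t$ be the sum of the first $t$ values of $\sigma$ in its training sequence, and let $\Sigma'$ be the sum before the trigger. We claim that

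$$
\mathbb E\big[\Lambda(f_i)\sin\theta\Sigma'\mid\Omega_\tau\big]\ge c_1 \tag{7}
$$

for a constant $c_1>0$. Until (7) is proved, all probabilities are conditional on $\Omega_\tau$.

*Dynamics.* Let $G_1$ be the event that $\max_t|\Sigma_t|\le\sqrt m/16$. Kolmogorov's inequality gives $\mathbb P(G_1^c)\le256pn/m\le512p/\mu$.

We show by induction on $t$ that on $G_1$ the projection never acts and each layer gate fires at most once. Suppose this holds up to time $t$, and let $A_t$ and $B_t$ be the fractions of first-layer and second-layer gates that have fired. Then

$$
\begin{aligned}
\langle\omega,h\rangle&=\mathbb I\{\text{the trigger has fired}\}-A_t/2,\\
\langle\omega,u_j\rangle&=\mathbb I\{\text{first-layer gate }j\text{ has fired}\}-B_t/4,\\
\langle\omega,v_j\rangle&=\mathbb I\{\text{second-layer gate }j\text{ has fired}\}+\Sigma_t/(2\sqrt m),
\end{aligned}
$$

and the last term is at most $1/32$ in absolute value. Substituting into the table gives four facts.

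- A layer gate that has fired has $\langle\omega,x\rangle>0$, so it does not fire again.
- Until the trigger fires, no layer gate fires.
- Once the trigger has fired, an unfired first-layer gate has $\langle\omega,x\rangle\le-1/(4m)$, so it fires when drawn.
- Once $A_t\ge3/4$, an unfired second-layer gate has $\langle\omega,x\rangle\le1/32-1/8$, so it fires when drawn.

The component of $\omega$ along $e$ is $ra/M$ for an integer *counter* $r$. A signal adds $\sigma$ to $r$. One wrap gate subtracts $M$ when $r>M/2$, and the other adds $M$ when $r<-M/2$. The trigger fires exactly when $r\ge1$, and then subtracts $M$. In particular $|r|\le n+M$. After the next step, and before projection, we therefore have

$$
\|\omega\|^2\le(\sqrt n/8+1)^2+1+m+(33/32)^2m\le n .
$$

This completes the induction. On $G_1$ it follows that

$$
\Lambda(w_t)=\frac{\eta\sqrt m}2B_t+\frac{\eta\Sigma_t}4+\frac{\eta^3r}{M^2}, \tag{8}
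$$

and the last term is at most $\eta$ in absolute value.

*The counter.* Up to the trigger, define $r$ on every sample path by the signal and wrap rules above. Then $r\equiv\Sigma'\pmod M$ when the trigger arrives. Let $G_2$ be the event that $|r|\le M/2$ at that time.

The excess $X=\max\{|r|-M/2,0\}$ can rise only at a signal, and then by at most one. When it is positive, it falls by at least one with probability at least $q$. Since $q/2-p\ge1/20$, the variable $Y=2^X-1$ satisfies $\mathbb EY_{t+1}\le\frac{19}{20}\mathbb EY_t+p$. As $Y_0=0$, we get $\mathbb P(G_2^c)\le20p$.

*Amplification.* The trigger arrives by step $n/4$. Let $G_3$ be the event that at least three quarters of the first-layer gates are drawn during the steps in $(n/4,n/2]$, and at least three quarters of the second-layer gates during the steps in $(n/2,3n/4]$. A given gate is missed with probability at most $e^{-1/(25\mu)}$. By Markov's inequality, $\mathbb P(G_3^c)\le8e^{-1/(25\mu)}$.

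Let $\bar B$ be $B_N$ for the last iterate, and the average of $B_0,\dots,B_{N-1}$ for the averaged iterate. Suppose $G_1\cap G_2\cap G_3$ holds.

- If $\sin\theta\Sigma'>0$, the trigger fires. Then $B_t\ge3/4$ for $t\ge3n/4$. For large $k_0$ these steps have weight at least $1/8$ in the output, so $\bar B\ge1/11$.
- If $\sin\theta\Sigma'<0$, the trigger does not fire, and $\bar B=0$.

The sum $\Sigma'$ has at least $n/10$ terms and is symmetric. For large $k_0$, therefore,

$$
\mathbb E(\sin\theta\Sigma')_+\ge\tfrac12\mathbb E\sin^2\theta\Sigma'\ge\tfrac14\big(1-(1-2p\sin^2\theta)^{n/10}\big)\ge\tfrac18 .
$$

Put $\varepsilon=512p/\mu+20p+8e^{-1/(25\mu)}$. We use (8) on $G_1$, the bound $|\Lambda|\le1$ off $G_1$, and $\eta\,\mathbb E|\Sigma_t|\le\sqrt p$. Together they give

$$
\mathbb E[\Lambda(f_i)\sin\theta\Sigma']\ge\frac{\eta\sqrt m}2\Big(\frac1{88}-2\varepsilon\Big)-\frac{512p}\mu-\sqrt p-\eta .
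$$

Since $\eta\sqrt m\ge\sqrt{\mu/2}$, choosing $\mu$, then $p$, then $k_0$ proves (7).

**All folds.** Let $Q=\sum_{s<\tau}\sigma(z_s)$. Under the standard schedule, every fold whose chunk lies before $\tau$ has $\Sigma'=Q-S_i$. There are at least $k/10$ such folds. By Lemma 5 and (7), each contributes at least $p\theta c_1/(4k)$ to $\mathbb E[\mathcal E_\Lambda\cos\theta Q\mid\Omega_\tau]$.

A fold whose chunk lies after $\tau$ contributes zero, because $S_i$ is independent of $(f_i,Q)$. The fold containing $\tau$ contributes at most $\sqrt b/n=1/(k\sqrt b)$ in absolute value. For large $k_0$ the total is $\Omega(b^{-1/2})$, so $\mathbb E[\mathcal E_\Lambda^2\mid\Omega_\tau]=\Omega(1/b)$.

The events $\Omega_\tau$ are disjoint and have total probability at least $1/30$. Hence $\mathbb E\mathcal E_\Lambda^2=\Omega(k/n)$. By (6), the theorem follows after increasing $k_0$ once more. ∎

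### 4.2 Multiple Passes

The last two lower bounds use a convex loss on which SGD records its whole history. The data are now uniform signs $\sigma$.

Fix $T$ and $\eta\le T^{-1/2}$. The parameter has one coordinate $w(u)$ for each nonempty sign string $u$ of length at most $T$, and one more coordinate $y$. The domain is the product of the unit ball for $(w(u))_u$ and the interval $[-1,1]$ for $y$. For the empty string, $w(\emptyset)$ denotes the constant $\eta/2$. Given $\delta\in[0,1]$ and numbers $\psi(u)$ with $|\psi(u)|\le\eta/10$, define

$$
\varphi(w,\sigma)=\max_{|u|<T}\Big\{\tfrac12w(u)-w(u\sigma)-\psi(u)\,y\Big\}-\delta\sigma y , \tag{9}
$$

where $u\sigma$ is $u$ with $\sigma$ appended. With $\ell=\varphi$, this is a bounded convex problem.

**Lemma 7.** *After SGD on (9) has read a nonempty string $v$, we have $w(v)=\eta$, $w(u)=\eta/2$ for every proper prefix $u$ of $v$, and $w(u)=0$ for all other $u$. After reading any string $v$ with $|v|<T$, the next sign $\sigma$ changes $y$ to $y+\eta\psi(v)+\eta\delta\sigma$, clipped to $[-1,1]$.*

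*Proof.* We use induction on $|v|$. First ignore the terms $\psi(u)y$. If $v$ is empty, the expression for $u=v$ in (9) equals $\eta/4$ and all the others equal $0$. Otherwise the expression for $u=v$ equals $\eta/2$ and all the others are at most $\eta/4$. The ignored terms are at most $\eta/10$ in absolute value, so $u=v$ is the unique maximizer.

The gradient step then has the stated effect. The string coordinates have norm at most $\eta\sqrt T\le1$, so the projection acts only on $y$. ∎

**Theorem 8.** *For every $\alpha\in(0,1/2]$ there are $c_\alpha>0$ and $k_\alpha$ with the following property. Let $k\ge k_\alpha$ and $(1+\alpha)N\le T\le N/\alpha$. Let each fold run SGD for $T$ steps with $\eta=T^{-1/2}$, in successive passes over its training set, the last of which may be incomplete. Then there is a bounded convex problem with $\ell=\varphi$ on which*

$$
\mathbb E\mathcal E^2\ge c_\alpha\,k/n
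$$

*for every data-independent choice of the orders within the passes, and for both the averaged and the last iterate.*

*Proof.* Let $\theta=1/(2\sqrt b)$. In (9), take $\psi(u)=\frac\eta{10}\sin(\theta(u_1+\dots+u_N))$ if $|u|\ge N$, and $\psi(u)=0$ otherwise. At any output the string coordinates lie in $[0,\eta]$, so the maximum in (9) is $O(\eta)$ in absolute value. Thus (5) holds with $\Lambda=\delta y$.

Let $S=\sum_iS_i$. In any order, the signs in the first pass of fold $i$ sum to $S-S_i$. Let $\Xi$ be $\eta$ times the largest absolute partial sum of the $T$ signs read by this fold. Doob's inequality, applied to each pass, gives $\mathbb E\Xi\le4/\alpha$. By Lemma 7,

$$
\Big|y_t-\frac{(t-N)_+}{10T}\sin(\theta(S-S_i))\Big|\le3\delta\,\Xi .
$$

Indeed, if $\delta\Xi\le1/2$ there is no clipping, and otherwise the left side is at most $1.1$.

The output coordinate $\bar y$ is therefore within $3\delta\Xi$ of $\gamma\sin(\theta(S-S_i))$, where $\gamma=\Omega(\alpha^2)$ is deterministic. Since $\cos x\le e^{-x^2/2}$ on $[0,1]$,

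$$
\mathbb E\sin^2(\theta(S-S_i))=\tfrac12\big(1-\cos^N2\theta\big)\ge\tfrac16 .
$$

Taking $\delta$ to be a small enough multiple of $\alpha^3$ gives $\mathbb E[\bar y\sin(\theta(S-S_i))]\ge\gamma/12$. Lemma 5 with $p=1$ now yields $\mathbb E[\mathcal E_\Lambda\cos\theta S]\ge\delta\gamma\theta/48$. The result follows from the Cauchy–Schwarz inequality and (6). ∎

The obstacle is that training continues for a long time after the last new point has been read. Reusing data is not itself a problem. If each new point is followed by $K$ replay steps on earlier points, the algorithm remains incremental, and part 1 of Theorem 3 gives $\mathbb E\mathcal E^2=O((K+1)\eta+1/n)$.

### 4.3 Optimality of TreeCV

It remains to show that no schedule removes the logarithm in part 3 of Theorem 3. Here the performance measure differs from the training loss, as that theorem allows.

**Theorem 9.** *For all $k\ge3$ and $b\ge1$, there is a bounded convex problem on which the last iterate of one-pass SGD with $\eta=n^{-1/2}$ has $\mathbb E\mathcal E^2=\Omega(\log k/n)$ under every schedule.*

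*Proof.* Train on (9) with $T=N$, $\psi=0$ and $\delta=0$. By Lemma 7, two training sequences whose longest common prefix has length $N-m$ lead to last iterates at distance at least $\eta\sqrt{m/2}$.

Let $m_j=4^jb$ for those $j\ge0$ with $m_j\le N/2$. There are $J=\Omega(\log k)$ of them. Put $\theta_j=1/(2\sqrt{m_j})$. For a training sequence with partial sums $\Sigma_t$, define

$$
\Lambda(w_N)=\frac\eta6\sum_j\sqrt{m_j}\,\sin\big(\theta_j\Sigma_{N-m_j}\big).
$$

For two sequences as above, only the terms with $m_j<m$ can differ. The values of $\Lambda$ then differ by at most $\frac23\eta\sqrt m\le\eta\sqrt{m/2}$. So $\Lambda$ is $1$-Lipschitz on the set of last iterates, and $|\Lambda|\le1$ there. Extend it to $\mathcal W$ by $w\mapsto\min_{w'}\{\Lambda(w')+\|w-w'\|\}$, with $w'$ ranging over last iterates, and clip the result to $[-1,1]$. Let $\ell(w,\sigma)=-\sigma\Lambda(w)$, so that $\mathcal E=\mathcal E_\Lambda$.

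For all $j$ and $l$,

$$
\mathbb E\big[\sin(\theta_j\Sigma_{N-m_j})\sin(\theta_l\Sigma_N)\big]
=\frac{\cos^{m_j}\theta_l}2\Big(\cos^{N-m_j}(\theta_j-\theta_l)-\cos^{N-m_j}(\theta_j+\theta_l)\Big).
$$

This is nonnegative because $\theta_j+\theta_l\le1$. For $j=l$ it is at least $\frac78\cdot\frac12(1-e^{-1/2})\ge\frac17$.

Under any schedule, the training sequence of fold $i$ consists of independent signs with sum $S-S_i$, where $S=\sum_iS_i$. Lemma 5 therefore gives, for each $l$,

$$
\mathbb E[\mathcal E\cos\theta_lS]\ge\frac{\theta_l}4\cdot\frac{\eta\sqrt{m_l}}{42}=\frac\eta{336}.
$$

Let $\Psi=\sum_l\cos\theta_lS$. For $j<l$ we have $\theta_j-\theta_l\ge1/(4\sqrt{m_j})$ and $n/m_j\ge4^{l-j}$. Hence

$$
\mathbb E[\cos\theta_jS\,\cos\theta_lS]\le\cos^n(\theta_j-\theta_l)\le\exp(-4^{l-j}/32),
$$

which gives $\mathbb E\Psi^2=O(J)$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\mathcal E^2\ge\frac{(\mathbb E[\mathcal E\Psi])^2}{\mathbb E\Psi^2}=\Omega(\eta^2J)=\Omega\Big(\frac{\log k}n\Big).\qquad∎
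$$

## 5 Conclusion

For an order-dependent learning algorithm, the schedule determines the accuracy of cross-validation. A staggered schedule needs no stability, only that the model changes slowly near the end of training. For one-pass SGD on bounded convex problems, TreeCV attains the best worst-case error of any schedule, up to constants, with $O(n\log k)$ updates. The standard schedule can be as inaccurate as a single fold, and after a second pass so can every schedule.

The lower bounds are worst-case statements. Their instances depend on $n$ and $k$, and those of Theorems 8 and 9 have exponential dimension. The ranking of the three schedules agrees with the PEGASOS experiment of Joulani et al. [2015], but that experiment measures the misclassification rate, which is not Lipschitz. Theorem 2 still applies to it. Deriving a rate would require a bound on how often predicted labels change late in training.
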